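# An approximate Pólya urn for the beta two-parameter process and its discount under power-law sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The beta two-parameter process is the stick-breaking prior with independent $\mathrm{Be}(a,b)$ sticks. For $a=1$ its prediction rule is the Pólya urn, but in general the rule involves sums over all orderings of the $K$ distinct values in the sample. We show that a single convex minimisation can replace these sums. For fixed $a,b>0$, a nonatomic reference distribution and every sample of size $n\geqslant2$, it gives the log probability of the observed partition to within $O\{(\log n)^3\}$, and the prediction probabilities with total error $O\{K^{1/2}(\log n)^{5/2}/n\}$. We deduce the limiting rule when $K/(\log n)^5\to\infty$ and the proportions of values seen once, twice, and so on converge to a probability distribution. In particular, suppose the data are drawn from a discrete distribution whose atoms follow a power law of index $\gamma\in(0,1)$. Then a value seen $m$ times has prediction probability $\{m-d_m+o(1)\}/n$, where $d_m\to(1-a)\gamma$ as $m\to\infty$. The process therefore applies a discount of Pitman–Yor type that is set by the data, although it has no discount parameter.

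*Some key words:* Augustin mean; Beta two-parameter process; Permanent; Power law; Prediction rule; Random partition; Stick-breaking.

## 1. INTRODUCTION

### 1·1. *Prediction from the beta two-parameter process*

Ishwaran & Zarepour (2000) defined the beta two-parameter process $\mathscr B(a,b,H)$ as the random probability measure

$$P=\sum_{k=1}^\infty (1-V_1)\cdots(1-V_{k-1})V_k\,\delta_{Z_k},$$

where the $V_k\sim\mathrm{Be}(a,b)$ and $Z_k\sim H$ are all independent. We assume throughout that $H$ is nonatomic. Let $Y_1,\ldots,Y_n$ be a sample from $P$, with distinct values $Y_1^*,\ldots,Y_K^*$ of multiplicities $\mathbf m=(m_1,\ldots,m_K)$. The prediction rule has the form

$$\mathrm{pr}(Y_{n+1}\in\cdot\mid Y_1,\ldots,Y_n)=w_0H+\sum_{i=1}^Kw_i\delta_{Y_i^*},$$

with weights depending only on $\mathbf m$. For the Dirichlet process $\mathscr B(1,\alpha,H)$ we have $w_i=m_i/(\alpha+n)$ (Blackwell & MacQueen, 1973).

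Ishwaran & Zarepour compared the Dirichlet process with $\mathscr B(\alpha,1,H)$, in which the two parameters are exchanged. They fitted both by a blocked Gibbs sampler, which needs no prediction rule, and obtained similar answers on data with few clusters. We ask which urn belongs to their process, and what the exchange of parameters does to that urn when clusters are numerous.

A useful point of reference is the Pitman–Yor rule $w_i=(m_i-d)/(\alpha+n)$ of Pitman (1995). Its discount $d$ is a parameter of the prior, which has to be estimated if it is to reflect a power law in the data (Franssen & van der Vaart, 2022). We will see that a discount reflecting the power law arises under $\mathscr B(a,b,H)$ with $a\ne1$ and $b$ held fixed.

### 1·2. *Earlier work and the present approach*

The exact rule follows from the product formula for ordered partitions in Gnedin (2004) and Gnedin & Pitman (2005). It is a ratio of two sums of $K!$ terms. Hjort (2000), who introduced the same prior independently, obtained posterior moments and showed that the weight on $H$ is of order $n^{-a}$ when the observations are distinct. In that case all orderings contribute equally. With ties they do not, and the sum has to be analysed.

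Lee et al. (2013) evaluate prediction rules of general species sampling models by simulation, and Hu & Zhang (2020) study stick-breaking priors as their concentration grows. Closest in purpose to our work is Arbel & Favaro (2021), who approximate the rules of Gibbs-type priors for large $n$. For those priors, the dependence of $w_i$ on $i$ is through $m_i-d$ from the outset. Here that dependence is the unknown, and it involves the whole collection of multiplicities.

We write the sum over orderings as an integral of permanents, and bound these from both sides by matrix scaling, as in Linial, Samorodnitsky & Wigderson (2000). Anari et al. (2021) showed that scaling is accurate for matrices of small nonnegative rank. We need ordinary rank, for which we adapt a complex Gaussian argument used by Han & Niles-Weed (2024).

Section 2 constructs the approximate urn and states its error bounds, Theorems 1 and 2, which are proved in § 3. In § 4 we obtain the limiting rule and the discount, Theorems 3 and 4, and return to the comparison of the two processes. Section 5 describes the limits of the results.

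## 2. THE APPROXIMATE URN

### 2·1. *A sum over orderings*

We write $x^{(k)}=x(x+1)\cdots(x+k-1)$. Unless stated otherwise, $C$ is a positive constant depending only on $a$ and $b$, whose value may change from line to line, and $f\asymp h$ means $h/C\leqslant f\leqslant Ch$. Put

$$\phi(x)=E(1-V_1)^x=\frac{\Gamma(a+b)\Gamma(b+x)}{\Gamma(b)\Gamma(a+b+x)},\qquad \ell=\frac1\phi-1,\qquad g=\frac1\ell,\qquad r=\frac{\ell}{\ell'}.$$

The function $\ell$ is a smooth bijection of $[0,\infty)$ with $\ell'>0$. Let $G$ be its inverse. If $u$ is the sum over $k\geqslant1$ of the densities of $-\sum_{j\leqslant k}\log(1-V_j)$, then

$$g(x)=\sum_{k\geqslant1}\phi(x)^k=\int_0^\infty e^{-xt}u(t)\,dt\quad(x>0).\tag{1}$$

Thus $\log g$ is strictly convex. Its derivative is $-1/r$, so $r$ is strictly increasing.

We have $r(0)=0$ and $r'(0)=1$. As $x\to\infty$, the standard expansions of $\Gamma$ and its logarithmic derivatives show that $\ell'(x)$ is asymptotic to a constant multiple of $x^{a-1}$ and that $r'(x)\to1/a$. Consequently

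$$\ell'(x)\asymp(1+x)^{a-1},\qquad r(x)\asymp x,\qquad 1\leqslant\nu:=\sup_x r'(x)<\infty.\tag{2}$$

For a permutation $\sigma$ of $\{1,\ldots,K\}$, let $n_j^\sigma=m_{\sigma(j)}+\cdots+m_{\sigma(K)}$, with $n^\sigma_{K+1}=0$. Fix a partition of $\{1,\ldots,n\}$ with block sizes $\mathbf m$. Summing over the unused sticks, the probability that this partition occurs with its blocks on sticks in the order $\sigma$ is

$$\prod_{j=1}^K\frac{E\{V_1^{m_{\sigma(j)}}(1-V_1)^{n^\sigma_{j+1}}\}}{1-\phi(n_j^\sigma)}=\prod_{j=1}^Ka^{(m_{\sigma(j)})}\,\frac{b^{(n^\sigma_{j+1})}}{b^{(n^\sigma_j)}}\,g(n_j^\sigma).$$

The probability of the partition is therefore

$$\pi(\mathbf m)=\frac{\prod_ia^{(m_i)}}{b^{(n)}}\,Q(\mathbf m),\qquad Q(\mathbf m)=\sum_\sigma\prod_{j=1}^Kg(n_j^\sigma).\tag{3}$$

With $e_i$ denoting the $i$th unit vector, it follows that

$$w_i=\frac{a+m_i}{b+n}\,\frac{Q(\mathbf m+e_i)}{Q(\mathbf m)}.\tag{4}$$

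### 2·2. *A convex minimisation*

Our substitute for $\log Q(\mathbf m)$ is

$$F(\mathbf m)=\min_{c_1,\ldots,c_K>0}\left\{\int_0^\infty G\Big(\sum_{i=1}^Kc_ie^{-m_it}\Big)\,dt-\sum_{i=1}^K\log c_i-K\right\}.\tag{5}$$

The function $y\mapsto G(e^y)$ has derivative $r\{G(e^y)\}$, so it is increasing and strictly convex. Hence the objective is strictly convex in the variables $\log c_i$. The integral is at least $G(\max_ic_i/e)/n$, which grows like a power of $\max_ic_i$, so the minimum is attained at a unique point.

From now on $c$ denotes this minimiser. By uniqueness, equal multiplicities have equal $c_i$, and so (5) has at most $(2n)^{1/2}$ distinct unknowns. Define

$$S(t)=\sum_ic_ie^{-m_it},\qquad M(t)=G\{S(t)\},\qquad \rho_i(t)=\frac{c_ie^{-m_it}}{\ell'\{M(t)\}}.$$

The first-order conditions for (5) say that each $\rho_i$ is a probability density on $(0,\infty)$. Let $\tau_i$ have this density. Directly from the definitions,

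$$\sum_i\rho_i=r(M),\qquad -M'=\sum_im_i\rho_i\geqslant r(M),\qquad M(t)=\sum_im_i\,\mathrm{pr}(\tau_i>t).\tag{6}$$

In particular $M(0)=n$ and $S(0)=\ell(n)$. The approximate urn gives $Y_i^*$ the weight

$$\hat w_i=\frac{a+m_i}{b+n}\,E(e^{-\tau_i}).\tag{7}$$

### 2·3. *Accuracy of the approximation*

THEOREM 1. *For all $a,b>0$ there is a constant $C$ such that, for every $n\geqslant2$ and all positive integers $m_1,\ldots,m_K$ with sum $n$,*

$$-C\log n\leqslant\log\pi(\mathbf m)-\log\frac{\prod_ia^{(m_i)}}{b^{(n)}}-F(\mathbf m)\leqslant C(\log n)^3.$$

THEOREM 2. *Under the conditions of Theorem 1,*

$$\sum_{i=1}^K|w_i-\hat w_i|\leqslant C\,\frac{K^{1/2}(\log n)^{5/2}}{n}.$$

Neither bound requires any assumption about how the multiplicities were generated. For $a=1$ both approximations are exact: $G(z)=bz$, $F(\mathbf m)=\sum_i\log(b/m_i)$ and $\tau_i$ is exponential with rate $m_i$, which gives the Ewens formula and the Pólya urn.

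For $a\ne1$, § 4 will show that the Pólya weights have total error at least of order $K/n$ on power-law data. Theorem 2 replaces $K$ by $K^{1/2}$, apart from the logarithmic factor.

## 3. BOUNDS BASED ON PERMANENTS

### 3·1. *Two inequalities*

We use two published results. First, a $K\times K$ matrix $A$ with positive entries can be written as $A_{ij}=x_iy_jD_{ij}$, where $x_i,y_j>0$ and $D$ is doubly stochastic (Sinkhorn, 1964). Secondly, every doubly stochastic $D$ satisfies $\operatorname{per}D\geqslant K!/K^K$ (Egorychev, 1981; Falikman, 1981).

LEMMA 1. *Let $A$ be a nonnegative $K\times K$ matrix.*

(i) *If $A$ has positive entries and $B$ is doubly stochastic with positive entries, then*

$$\operatorname{per}A\geqslant\frac{K!}{K^K}\prod_{i,j}(A_{ij}/B_{ij})^{B_{ij}}.$$

(ii) *If $A$ has rank at most $R$, then*

$$\operatorname{per}A\leqslant(K+1)^R\,\frac{K!}{K^K}\prod_j\sum_iA_{ij}.$$

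*Proof.* Suppose that $A$ has positive entries, scale it as above, and put $\lambda=\prod_ix_iy_i$. Then $\operatorname{per}A=\lambda\operatorname{per}D$, and two applications of Jensen's inequality give

$$\prod_{i,j}(A_{ij}/B_{ij})^{B_{ij}}\leqslant\lambda\leqslant\prod_j\sum_iA_{ij}.$$

This proves (i).

For (ii), take a singular value decomposition $D_{ij}=\sum_{k\leqslant R}\theta_kf_k(i)h_k(j)$. Since $D$ is doubly stochastic, $0\leqslant\theta_k\leqslant1$. With independent standard complex normal variables $\zeta_1,\ldots,\zeta_R$, set

$$X_i=\sum_k\theta_k^{1/2}f_k(i)\zeta_k,\qquad X_j'=\sum_k\theta_k^{1/2}h_k(j)\zeta_k.$$

Wick's formula gives $\operatorname{per}D=E(\prod_iX_i\prod_j\overline{X_j'})$. Both $\sum|X_i|^2$ and $\sum|X_j'|^2$ are at most $\sum|\zeta_k|^2$, which has a $\mathrm{Ga}(R,1)$ distribution. By the inequality of arithmetic and geometric means,

$$\operatorname{per}D\leqslant K^{-K}E\Big(\sum_k|\zeta_k|^2\Big)^K=\frac{R^{(K)}}{K^K}\leqslant(K+1)^{R-1}\frac{K!}{K^K}.$$

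If $A$ has zero entries, add $\varepsilon$ to every entry, which raises the rank by at most one, and let $\varepsilon\to0$. □

### 3·2. *The lower bound*

LEMMA 2. *We have $\log Q(\mathbf m)\geqslant F(\mathbf m)+\log g(n)-C$.*

*Proof.* By (6), $r(M)$ has integral $K$. Choose $0=s_0<s_1<\cdots<s_K=\infty$ so that it has integral one over each interval $I_j=(s_{j-1},s_j)$. The matrix $B_{ij}=\int_{I_j}\rho_i$ is then doubly stochastic.

Convexity of $\log g$ gives $\log g(y)\geqslant\log g(x)+(x-y)/r(x)$. Put $x=M(t)$, so that $g(x)=1/S(t)$. Multiplying by $r(x)$ and integrating over $I_{j-1}$, we obtain

$$\log g(y)\geqslant\int_{I_{j-1}}\{M-r(M)\log S\}\,dt-y(s_{j-1}-s_{j-2})\quad(j=2,\ldots,K).$$

Apply this with $y=n_j^\sigma$. Since $n_1^\sigma=n$ and $\sum_{j\geqslant2}n_j^\sigma(s_{j-1}-s_{j-2})=\sum_jm_{\sigma(j)}s_{j-1}$, summation over $\sigma$ yields

$$\log Q(\mathbf m)\geqslant\log g(n)+\int_0^{s_{K-1}}\{M-r(M)\log S\}\,dt+\log\operatorname{per}(e^{-m_is_{j-1}}).\tag{8}$$

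By the log-sum inequality,

$$B_{ij}\log B_{ij}\leqslant\int_{I_j}\rho_i\log\frac{\rho_i}{r(M)}\,dt=\int_{I_j}\rho_i\,(\log c_i-m_it-\log S)\,dt.$$

Now $t\geqslant s_{j-1}$ on $I_j$, and $K!/K^K\geqslant e^{-K}$. Lemma 1(i) therefore gives

$$\log\operatorname{per}(e^{-m_is_{j-1}})\geqslant-K-\sum_i\log c_i+\int_0^\infty r(M)\log S\,dt.$$

Substituting in (8),

$$\log Q(\mathbf m)\geqslant F(\mathbf m)+\log g(n)-\int_{I_K}M\,dt-\int_{I_K}r(M)\log g(M)\,dt.$$

The first integral is at most $C$, because $M\leqslant Cr(M)$. As $r(M)\leqslant-M'$, the second is at most $\int_0^\infty\max\{\log g(x),0\}\,dx$, which is finite. □

### 3·3. *The upper bound*

The definition of $Q$ in (3) makes sense for positive real $m_i$, with $n=\sum m_i$. By (1), integration over the successive gaps shows that

$$\frac{Q(\mathbf m)}{ng(n)}=\sum_\sigma\int_{0<t_1<\cdots<t_K}\exp\Big(-\sum_jm_{\sigma(j)}t_j\Big)\prod_{j=2}^Ku(t_j-t_{j-1})\,dt.\tag{9}$$

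Normalise the integrand to obtain a distribution for $(\sigma,t)$, and define random variables $T_1,\ldots,T_K$ by $T_{\sigma(j)}=t_j$. Then

$$E(e^{-\theta T_i})=\frac{ng(n)}{(n+\theta)g(n+\theta)}\,\frac{Q(\mathbf m+\theta e_i)}{Q(\mathbf m)}\quad(\theta>-m_i).\tag{10}$$

In view of (4) and (7), our task is to compare $T_i$ with $\tau_i$. We begin by truncating both.

Let $\mathbf m^{-i}$ be $\mathbf m$ with its $i$th entry removed, and take $Q=1$ for an empty vector. Keeping only the orderings in which $i$ comes first gives $Q(\mathbf m)\geqslant g(n)Q(\mathbf m^{-i})$. Since $g$ decreases, we also have $Q(\mathbf m-m_ie_i/2)\leqslant Kg(1/2)Q(\mathbf m^{-i})$. Hence, by (10),

$$E(e^{m_iT_i/2})\leqslant Cn^{a+1}.$$

Moreover $c_i\leqslant\ell(n)$ and $M\leqslant n$, so (2) gives $\rho_i(t)\leqslant Cn^{a+1}e^{-m_it}$. We can therefore take $\Lambda=C\log n\geqslant1$ such that

$$\mathrm{pr}(m_iT_i>\Lambda)\leqslant n^{-3},\qquad\mathrm{pr}(m_i\tau_i>\Lambda)\leqslant n^{-3}\quad(i=1,\ldots,K).\tag{11}$$

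Set $t_i^*=\Lambda\,2^{-\lfloor\log_2m_i\rfloor}$. These cut-offs take at most $1+\log_2n$ values, and satisfy $t_i^*\leqslant\Lambda$ and $\Lambda\leqslant m_it_i^*\leqslant2\Lambda$. Define

$$\Omega=\{T_i\leqslant t_i^*\text{ for all }i\},\qquad\xi_i(t)=m_i\{1-e^{-\min(t,t_i^*)}\}.$$

Then $\mathrm{pr}(\Omega)\geqslant1-n^{-2}$ and $0\leqslant\xi_i\leqslant2\Lambda$.

LEMMA 3. *Let $\chi_i=1+\varepsilon_i\xi_i$, where $|\varepsilon_i|\leqslant1/(4\Lambda)$. Then*

$$\log\Big[Q(\mathbf m)\,E\Big\{1_\Omega\prod_i\chi_i(T_i)\Big\}\Big]\leqslant F(\mathbf m)+\frac1\nu\sum_iE\{\chi_i(\tau_i)^\nu-1\}+C(\log n)^3.$$

*Proof.* We have $\tfrac12\leqslant\chi_i\leqslant\tfrac32$ and $|\chi_i'|\leqslant m_i/4$. Hence

$$\tilde S(t)=\sum_ic_ie^{-m_it}\chi_i(t),\qquad\tilde M(t)=G\{\tilde S(t)\}$$

are decreasing functions, and $\tilde S(0)=\ell(n)$. By (9), the quantity in square brackets equals

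$$\frac{ng(n)}{\prod_ic_i}\int_{0<t_1<\cdots<t_K\leqslant\Lambda}\operatorname{per}\big\{c_ie^{-m_it_j}\chi_i(t_j)1(t_j\leqslant t_i^*)\big\}\prod_{j=2}^Ku(t_j-t_{j-1})\,dt.\tag{12}$$

We first bound the permanent. Let $h$ be the Taylor polynomial of $e^{-x}$ of even degree $J$, so that $0\leqslant h(x)-e^{-x}\leqslant x^{J+1}/(J+1)!$ for $x\geqslant0$. We may choose $J\leqslant C\log n$ so that

$$e^{-x}\leqslant h(x)\leqslant(1+1/K)e^{-x}\quad(0\leqslant x\leqslant2\Lambda).$$

Replace $e^{-m_it_j}$ by $h(m_it_j)$ in the matrix. No entry decreases, and the $j$th column sum is at most $(1+1/K)\tilde S(t_j)$. The rows sharing a cut-off $t^*$ are now linear combinations of the functions $t^k1(t\leqslant t^*)$ and $t^ke^{-t}1(t\leqslant t^*)$, for $0\leqslant k\leqslant J$, evaluated at $t_1,\ldots,t_K$. The rank is thus at most $C(\log n)^2$. By Lemma 1(ii) and Stirling's formula, the permanent in (12) is at most

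$$\exp\{-K+C(\log n)^3\}\prod_j\tilde S(t_j).\tag{13}$$

Next we integrate. Monotonicity gives $\sum_{j\geqslant2}\tilde M(t_j)(t_j-t_{j-1})\leqslant\int_0^\infty\tilde M$. As $\tilde S=1/g(\tilde M)$,

$$\prod_{j=1}^K\tilde S(t_j)\prod_{j=2}^Ku(t_j-t_{j-1})\leqslant\ell(n)\exp\Big(\int_0^\infty\tilde M\Big)\prod_{j=2}^K\frac{u(t_j-t_{j-1})\,e^{-\tilde M(t_j)(t_j-t_{j-1})}}{g\{\tilde M(t_j)\}}.$$

By (1), the $j$th factor on the right has integral at most one in $t_{j-1}$ for each fixed $t_j$. Integrate over $t_1,\ldots,t_{K-1}$ in that order, and then over $t_K\leqslant\Lambda$. Together with (13), this bounds the logarithm of (12) by

$$\int_0^\infty\tilde M\,dt-\sum_i\log c_i-K+C(\log n)^3.\tag{14}$$

It remains to compare $\tilde M$ with $M$. The derivative of $G(e^y)$ is $k(y)=r\{G(e^y)\}$, and $(\log k)'(y)=r'\{G(e^y)\}\leqslant\nu$. Hence $k(y+s)\leqslant k(y)e^{\nu s}$ for $s\geqslant0$, and the reverse inequality holds for $s\leqslant0$. In either case, integration gives

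$$G(zx)\leqslant G(z)+r\{G(z)\}(x^\nu-1)/\nu\quad(z,x>0).$$

Take $z=S$ and $x=\tilde S/S=\sum_i\chi_i\rho_i/r(M)$. The weights $\rho_i/r(M)$ sum to one and $\nu\geqslant1$, so Jensen's inequality yields

$$\tilde M\leqslant M+\nu^{-1}\sum_i\rho_i(\chi_i^\nu-1).$$

Substitution in (14) completes the proof. □

### 3·4. *Proofs of the error bounds*

*Proof of Theorem 1.* By (3), the quantity to be bounded is $\log Q(\mathbf m)-F(\mathbf m)$. The lower bound follows from Lemma 2, since $g(n)\asymp n^{-a}$. The upper bound follows from Lemma 3 with all $\varepsilon_i=0$, since $\mathrm{pr}(\Omega)\geqslant\tfrac34$. □

*Proof of Theorem 2.* Lemmas 2 and 3, together with Jensen's inequality conditional on $\Omega$, give

$$\sum_iE\{\log\chi_i(T_i)\mid\Omega\}\leqslant\nu^{-1}\sum_iE\{\chi_i(\tau_i)^\nu-1\}+C(\log n)^3.$$

For $|x|\leqslant\tfrac12$ we have $\log(1+x)\geqslant x-x^2$ and $\{(1+x)^\nu-1\}/\nu\leqslant x+Cx^2$. Let

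$$\Delta_i=E\{\xi_i(T_i)\mid\Omega\}-E\{\xi_i(\tau_i)\},$$

and take $\varepsilon_i=\varepsilon\operatorname{sgn}\Delta_i$ with $0<\varepsilon\leqslant1/(4\Lambda)$. Then

$$\sum_i|\Delta_i|\leqslant C\varepsilon K(\log n)^2+C\varepsilon^{-1}(\log n)^3.$$

If $K\geqslant16\Lambda^2\log n$, choose $\varepsilon=(K^{-1}\log n)^{1/2}$. Otherwise use $\sum|\Delta_i|\leqslant2\Lambda K$. In both cases $\sum|\Delta_i|\leqslant CK^{1/2}(\log n)^{5/2}$.

By (11), removing the conditioning and the cut-off changes $\Delta_i$ by at most $2m_i/n^2$. Therefore

$$\sum_im_i\,|E(e^{-T_i})-E(e^{-\tau_i})|\leqslant CK^{1/2}(\log n)^{5/2}.\tag{15}$$

By (2), the logarithmic derivative of $xg(x)$ is bounded in absolute value by $C/x$. Equations (4) and (10) then give

$$\frac{a+m_i}{b+n}E(e^{-T_i})=w_i\{1+O(1/n)\},$$

uniformly in $i$ and $\mathbf m$. The theorem follows from (15), because $\sum_iw_i\leqslant1$ and $a+m_i\leqslant(1+a)m_i$. □

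## 4. LIMITING PREDICTION RULES

### 4·1. *Samples with many distinct values*

Let $K_m$ be the number of values observed exactly $m$ times. When the proportions $K_m/K$ converge, the minimisation (5) reduces to an equation in which $b$ no longer appears.

THEOREM 3. *Let $a,b>0$ and let $(\kappa_m)_{m\geqslant1}$ be a probability distribution. Up to null sets, there is a unique positive probability density $q$ on $(0,\infty)$ satisfying*

$$q(t)^a=\sum_{m:\,\kappa_m>0}\frac{\kappa_me^{-mt}}{z_m},\qquad z_m=\int_0^\infty e^{-mt}q(t)^{1-a}\,dt,\tag{16}$$

*with $z_m<\infty$ whenever $\kappa_m>0$. Consider any sequence of samples such that $K/(\log n)^5\to\infty$ and $K_m/K\to\kappa_m$ for every $m$. If $\kappa_m>0$, then the prediction probability of a value with multiplicity $m_i=m$ satisfies*

$$nw_i\to(a+m)\,z_{m+1}/z_m.\tag{17}$$

Writing $q_m(t)=e^{-mt}q(t)^{1-a}/z_m$, equation (16) states that $q=\sum_m\kappa_mq_m$. In information theory this is the fixed-point equation for the Augustin mean of order $a$, here of the exponential distributions with rates $m/a$. The uniqueness argument below comes from that theory; see Nakiboğlu (2019).

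*Proof of Theorem 3.* Uniqueness is immediate for $a=1$. For $a\ne1$, let $q$ and $\tilde q$ be solutions and put $X=\tilde q/q$. Write $E_m$ and $\tilde E_m$ for expectations under $q_m$ and $\tilde q_m$. Since $1-a<1$, the power mean inequality gives

$$\frac{\log(\tilde z_m/z_m)}{1-a}=\log\{E_m(X^{1-a})\}^{1/(1-a)}\leqslant E_m(X)-1,$$

with strict inequality unless $X$ is constant. Adding the same inequality with the solutions exchanged, we find that $E_m(X)+\tilde E_m(1/X)>2$ unless $X$ is constant. The average of the left-hand side under $(\kappa_m)$ is $\int\tilde q+\int q=2$. Hence $X$ is constant and $q=\tilde q$.

Now take a sequence of samples as in the statement. Such sequences exist for every $(\kappa_m)$, so the following argument also proves that (16) has a solution. Let

$$f_n=r(M)/K=K^{-1}\sum_i\rho_i.$$

This is a decreasing probability density, so $f_n(t)\leqslant1/t$. By (2) and (6), $-M'\geqslant M/C$, and therefore $f_n(t)\leqslant Ce^{-t/C}$ for $t\geqslant1$.

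No mass accumulates at zero. By (2), $\rho_i$ is within constant factors of the density proportional to $e^{-m_it}\{1+M(t)\}^{1-a}$. For $a\geqslant1$ the second factor is nondecreasing, so $\mathrm{pr}(\tau_i\leqslant\varepsilon)\leqslant Cm_i\varepsilon$. For $a<1$ it is decreasing, so $E(\tau_i)\leqslant C/m_i$, and we use $\int_0^\varepsilon M=\sum_im_iE\{\min(\tau_i,\varepsilon)\}$. In both cases

$$\int_0^\varepsilon f_n\leqslant C\sum_m\frac{K_m}K\min(1,m\varepsilon)\to C\sum_m\kappa_m\min(1,m\varepsilon),$$

and the limit tends to zero with $\varepsilon$. By Helly's theorem, every subsequence has a further subsequence along which $f_n$ converges, pointwise and in $L^1$, to a decreasing probability density $q$.

This limit is everywhere positive. Choose $t_0$ with $q(t_0)>0$. Then $M(t_0/2)$ and $M(t_0)$ are of exact order $K$, so $S(t_0/2)$ and $S(t_0)$ are of exact order $K^a$. Since $\log S$ is convex, $S(t)/K^a$ is bounded away from zero for each fixed $t>t_0$. Thus $q(t)>0$.

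It follows that $K^{a-1}/\ell'\{M(t)\}$ converges pointwise to a constant multiple of $q(t)^{1-a}$. Let $m_i=m$ with $\kappa_m>0$, and write

$$\rho_i(t)=\lambda_ne^{-mt}K^{a-1}/\ell'\{M(t)\}.$$

We have $\rho_i\leqslant(K/K_m)f_n$. Evaluating this at $t=1$ shows that $\lambda_n$ is bounded. By generalised dominated convergence, every limit point of $\lambda_n$ makes the limit of $\rho_i$ a probability density. Hence $z_m<\infty$ and $\rho_i\to q_m$ in $L^1$. Averaging over $i$ gives $q=\sum\kappa_mq_m$, which is (16).

By uniqueness, the convergence holds along the whole sequence, and so $n\hat w_i\to(a+m)z_{m+1}/z_m$. Finally, the $K_m$ values of multiplicity $m$ share the same $w_i$ and $\hat w_i$. Theorem 2 therefore gives

$$n|w_i-\hat w_i|\leqslant CK^{1/2}(\log n)^{5/2}/K_m\to0.\qquad\square$$

### 4·2. *The discount under a power law*

Define the limiting discount at multiplicity $m$ by

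$$d_m=m-(a+m)z_{m+1}/z_m,$$

so that (17) reads $nw_i\to m-d_m$.

THEOREM 4. *Suppose that every $\kappa_m$ is positive and that $\kappa_m=A_0m^{-1-\gamma}\{1+O(1/m)\}$, where $A_0>0$ and $0<\gamma<1$. Then, for every $a>0$,*

$$\lim_{m\to\infty}d_m=(1-a)\gamma.$$

To apply the theorem, let the data be independent draws from a discrete distribution $P_0$ for which $\mathrm{card}\{y:P_0(\{y\})\geqslant1/x\}$ is regularly varying as $x\to\infty$, with index $\gamma\in(0,1)$. Then, almost surely, $K=n^{\gamma+o(1)}$ and

$$\frac{K_m}K\to\kappa_m=\frac{\gamma\,\Gamma(m-\gamma)}{\Gamma(1-\gamma)\,m!}\quad(m\geqslant1);\tag{18}$$

see Karlin (1967) and Gnedin, Hansen & Pitman (2007). The conditions of Theorems 3 and 4 thus hold almost surely.

*Proof of Theorem 4.* For $a=1$ we have $z_m=1/m$ and $d_m=0$. Assume that $a\ne1$, and allow constants to depend on $(\kappa_m)$. By (16), $q$ is smooth, decreasing and exponentially small at infinity. Differentiation gives

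$$-aq'=\sum_m\kappa_m\,m\,q_m.\tag{19}$$

Put

$$\eta=a(1-\gamma),\qquad\beta=\eta+\gamma,\qquad B_0=A_0\frac{\Gamma(\eta)}{\Gamma(\beta)},\qquad v(t)=\frac{q(t)}{B_0t^{\gamma-1}}.$$

It suffices to prove that $v(t)\to1$ as $t\to0$. Indeed, we then have $q(t)^{1-a}\sim B_0^{1-a}t^{\beta-1}$, and so

$$z_m\sim B_0^{1-a}\Gamma(\beta)m^{-\beta},\qquad z_m-z_{m+1}=\int_0^\infty e^{-mt}(1-e^{-t})q^{1-a}\,dt\sim B_0^{1-a}\Gamma(\beta+1)m^{-\beta-1}.$$

These give $d_m\to\beta-a=(1-a)\gamma$.

Let $k_m=\kappa_mm^{1+\gamma}/A_0=1+O(1/m)$ and $x_m=z_mm^\beta/\{B_0^{1-a}\Gamma(\beta)\}$. In this notation (16) becomes

$$x_m=\int_0^\infty v(t)^{1-a}\,\frac{(mt)^\beta e^{-mt}}{\Gamma(\beta)}\,\frac{dt}t,\qquad v(t)^a=\sum_m\frac{k_m}{x_m}\,\frac{(mt)^\eta e^{-mt}}{m\,\Gamma(\eta)}.\tag{20}$$

*Case 1: $a>1$.* For $0<\theta\leqslant1$, let $N(\theta)$ be the least $N\geqslant1$, possibly infinite, such that

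$$N^{-1}t^{\theta(1-\gamma)}\leqslant v(t)\leqslant Nt^{-\theta\gamma}\quad(0<t\leqslant1).$$

Since $q(1)\leqslant q(t)\leqslant1/t$ on this range, $N(1)<\infty$. The range $t>1$ contributes $O(m^\beta e^{-m})$ to $x_m$, because $z_1<\infty$. Also $\beta-\theta(1-\gamma)(a-1)\geqslant1$. The first equation in (20) therefore gives, with $C$ independent of $\theta$,

$$C^{-1}N(\theta)^{1-a}m^{-\theta\gamma(a-1)}\leqslant x_m\leqslant CN(\theta)^{a-1}m^{\theta(1-\gamma)(a-1)}.$$

Inserting these bounds in the second equation, we find for $t\leqslant1$ that

$$C^{-1}N(\theta)^{1-a}t^{\theta(1-\gamma)(a-1)}\leqslant v(t)^a\leqslant CN(\theta)^{a-1}t^{-\theta\gamma(a-1)}.$$

Thus $N\{\theta(1-1/a)\}^a\leqslant CN(\theta)^{a-1}$. By iteration, $N(\theta)\leqslant\max\{C,N(1)\}$ along a sequence $\theta\to0$. Hence $v$ is bounded away from zero and infinity on $(0,1]$.

Let $v_-$ and $v_+$ be the lower and upper limits of $v$ at zero. By the first equation in (20), all limit points of $1/x_m$ lie in $[v_-^{a-1},v_+^{a-1}]$. As $t\to0$, each weight $(mt)^\eta e^{-mt}/\{m\Gamma(\eta)\}$ tends to zero, while their sum tends to one. The second equation then gives $v_+^a\leqslant v_+^{a-1}$ and $v_-^a\geqslant v_-^{a-1}$. Therefore $v_-=v_+=1$.

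*Case 2: $a<1$.* Now $q^{1-a}$ is decreasing, so $\int_t^\infty q_m\leqslant e^{-mt}$. By (19),

$$aq(t)\leqslant\sum_m\kappa_mme^{-mt}\leqslant Ct^{\gamma-1},$$

and $v$ is bounded. For $0<\varepsilon<\gamma/2$ and $s\in\{a,1-a,1\}$, it follows that

$$J_s:=\int_0^\infty v(t)^st^{\varepsilon-1}\,dt=O(1/\varepsilon),$$

and that the range $t>1$ contributes $O(1)$. All order terms in this case are uniform in $\varepsilon$.

We first bound $J_a+J_{1-a}$ from below. Since $\beta<1$, comparison with an integral gives $\sum_mm^{\beta-\varepsilon-1}e^{-mt}\leqslant\Gamma(\beta-\varepsilon)t^{\varepsilon-\beta}$. Hence (20) implies

$$\sum_m\frac{x_m}{m^{1+\varepsilon}}\leqslant\frac{\Gamma(\beta-\varepsilon)}{\Gamma(\beta)}J_{1-a},\qquad\sum_m\frac{k_m}{x_mm^{1+\varepsilon}}=\frac{\Gamma(\eta)}{\Gamma(\eta+\varepsilon)}J_a.$$

Both gamma ratios are $1+O(\varepsilon)$, and $x_m+k_m/x_m\geqslant2k_m^{1/2}$. Consequently

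$$J_a+J_{1-a}\geqslant2/\varepsilon-O(1).\tag{21}$$

Next we bound $J_1$ from above, by the Hölder argument familiar from Hardy's inequality. Let $\zeta=\gamma-\varepsilon$, and let $\mu(dy)=\zeta y^{-1-\zeta}\,dy/\Gamma(1-\zeta)$ on $(0,\infty)$, so that

$$x^\zeta=\int(1-e^{-xy})\,\mu(dy).\tag{22}$$

Use (22) with $x=mt$, multiply by $\kappa_mt^{-\zeta}q_m(t)$, integrate over $t$ and sum over $m$. By (16) and Tonelli's theorem,

$$\sum_m\kappa_mm^\zeta=\int\!\!\int_0^\infty t^{-\zeta}\big\{q(t)-q(t)^{1-a}q(t+yt)^a\big\}\,dt\,\mu(dy).$$

Here $\int t^{-\zeta}q(t)\,dt=B_0J_1$. With $\eta'=a(1-\zeta)$, Hölder's inequality gives

$$\int_0^\infty t^{-\zeta}q(t)^{1-a}q(t+yt)^a\,dt\leqslant(1+y)^{-\eta'}B_0J_1.$$

Averaging (22) over $x\sim\mathrm{Ga}(\eta',1)$ evaluates the resulting integral:

$$\sum_m\kappa_mm^\zeta\geqslant B_0J_1\int\{1-(1+y)^{-\eta'}\}\,\mu(dy)=B_0J_1\frac{\Gamma(\eta'+\zeta)}{\Gamma(\eta')}=A_0J_1\{1+O(\varepsilon)\}.$$

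The left-hand side is $A_0/\varepsilon+O(1)$, so $J_1\leqslant1/\varepsilon+O(1)$. Combining this with (21),

$$\int_0^1(v^a-1)(v^{1-a}-1)\,t^{\varepsilon-1}\,dt=J_1-J_a-J_{1-a}+\frac1\varepsilon+O(1)\leqslant O(1).$$

The integrand is nonnegative. Letting $\varepsilon\to0$, we obtain

$$\int_0^1(v^a-1)(v^{1-a}-1)\,\frac{dt}t<\infty.\tag{23}$$

Finally, $t^{\gamma-1}v(t)$ is decreasing. Fix $0<h<\tfrac12$. If $v(t_0)\geqslant1+2h$, then $v\geqslant1+h$ on an interval to the left of $t_0$ whose logarithmic length depends only on $h$ and $\gamma$. If $v(t_0)\leqslant1-2h$, then $v\leqslant1-h$ on such an interval to the right. By (23), neither can happen for arbitrarily small $t_0$. Hence $v(t)\to1$. □

### 4·3. *The $\mathscr B(1,\alpha,H)$ and $\mathscr B(\alpha,1,H)$ processes compared*

Under the power-law sampling of § 4·2, the Dirichlet process has $d_m=0$ for all $m$, whatever the value of $\alpha$. For $\mathscr B(\alpha,1,H)$ we have instead $d_m\to(1-\alpha)\gamma$. Frequently observed values are discounted if $\alpha<1$ and receive a premium if $\alpha>1$.

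In particular, for $a\ne1$ some $d_m$ is nonzero. The $K_m$ values of that multiplicity alone make the total error of the Pólya weights at least of order $K/n$, as asserted in § 2·3.

The Pitman–Yor rule passes the discounted mass, which is of order $K/n$, to new values. The beta two-parameter process does not. Inserting a new singleton into each ordering in (3), and using the monotonicity of $g$, shows that

$$w_0\leqslant\frac a{b+n}\sum_{j=1}^{K+1}g(j)=o(K/n)\quad(K\to\infty).$$

The mass is exchanged among the observed values. Indeed, integrating (19) by parts against $1-e^{-t}$ gives $\sum_m\kappa_md_m=0$. A discount on large multiplicities is thus balanced by a premium on some smaller ones.

The limiting rule has a closed form when $a=1/(1-\gamma)$ and $(\kappa_m)$ is given by (18). Take $q(t)\propto(e^t-1)^{\gamma-1}$. Then

$$z_m\propto\int_0^\infty e^{-mt}(e^t-1)^\gamma\,dt=\frac{\Gamma(1+\gamma)\Gamma(m-\gamma)}{m!}\propto\kappa_m.$$

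Both sides of the first equation in (16) are therefore proportional to $1/(e^t-1)$. They are equal because $q$ and $\sum\kappa_mq_m$ both integrate to one. Theorem 3 now gives

$$nw_i\to\frac{(m+a)(m-\gamma)}{m+1}\quad(m_i=m).$$

For example, apply $\mathscr B(2,b,H)$ to data from $P_0(\{j\})\propto j^{-2}$, for which $\gamma=\tfrac12$. Values seen once, twice and three times have limiting weights $\tfrac34$, $2$ and $\tfrac{25}8$, in place of the Pólya weights $1$, $2$ and $3$.

## 5. DISCUSSION

When clusters are numerous, the two parameters of the process play different roles in prediction. The parameter $b$ disappears from the limiting rule. The parameter $a$ governs a transfer of mass between rare and frequent values, and the size of that transfer depends on the whole distribution of multiplicities. Exchanging the parameters of the Dirichlet process therefore changes the form of the rule.

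The results have three limitations. First, although Theorems 1 and 2 hold for every sample, Theorem 2 resolves the $K/n$ correction only when $K$ is large compared with $(\log n)^5$. This includes power-law data, but not samples typical of the prior itself, for which $K$ is of order $\log n$. We do not claim that the error bounds are optimal.

Secondly, Theorem 2 controls absolute error. It does not in general give relative accuracy for the small probability $w_0$, which a marginal Gibbs sampler for a hierarchical model would also need.

Thirdly, the discount $(1-a)\gamma$ is an iterated limit, with $n\to\infty$ before $m\to\infty$. We make no assertion of this kind for values whose multiplicities are comparable with $n$.
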